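\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\G}{\overline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}

\begin{document}
\title{The limits of stratification for\\ mean conservative fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Tian showed that a semi-algebraic conservative field differs from the
Clarke subdifferential only by normals to a semi-algebraic Whitney stratification.
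We determine how much of this survives when a semi-algebraic family of fields on
$\R^n$ is averaged over a data distribution. It holds for all integrable families
exactly when, in each degree, the probability that a polynomial vanishes takes
only finitely many values. For arbitrary distributions and uniformly bounded
fields, it holds up to an error $\epsilon$ for a partition into manifolds whose
codimension-$p$ part has degree $O(\epsilon^{-p})$, and this order is optimal for
every $p$. For locally bounded families and rapidly decreasing $C^k$ densities,
the mean objective is $C^{k+2}$ on the strata of one fixed stratification, so
Sard's property holds when $k\ge n-2$. For each $n\ge3$, an example shows that it
can fail when $k=n-3$.
\end{abstract}

\section{Introduction}
A stochastic gradient method draws a datum $s\in\R^m$ from a distribution $P$,
applies automatic differentiation to a loss $f(\cdot,s)$ on $\R^n$, and steps
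against the result. Its real objective is the mean $F(x)=\int f(x,s)\,dP(s)$, and
its motion is governed by the mean output of automatic differentiation. That
output can be wrong. Shifting an example from \cite{BPad}, consider the loss
\[
f(x,s)~=~\big((s-x)^+ + (x-s)\big)-(x-s)^+ \qquad (x,s\in\R).
\]
It vanishes identically, but the usual convention for differentiating $t^+$
returns $1$ when $x=s$ and $0$ otherwise. The mean output is therefore
\begin{equation}\label{atoms}
g(x)~=~P(\{x\}),
\end{equation}
which is nonzero on a dense set if $P$ charges every rational.

Bolte and Pauwels \cite{BP} model such outputs by {\em conservative fields},
set-valued maps that obey the chain rule along curves. Lewis and Tian \cite{LT}
found that, in the semi-algebraic case, these fields have a simple structure:
\begin{equation}\label{LT}
G(x)~\subset~\partial f(x)+N_\M(x)\qquad(x\in\M),
\end{equation}
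where $\partial f$ is the Clarke subdifferential, $N_\M$ is the normal space, and
$\M$ ranges over a finite semi-algebraic Whitney stratification. Their theorem
covers averages over finite data sets. Example (\ref{atoms}) shows that it cannot
cover all averages.

The closest earlier work on general averages is by Bolte, Le and Pauwels
\cite{BLP}. They prove that integration preserves conservativity. When the loss
and the density of $P$ are both globally subanalytic, they use \cite{CM} to show
that the mean objects are tame. Stratifications then exist, and so does the
{\em Sard property} used in convergence proofs \cite{DDKL}: the critical values
form a null set. That hypothesis excludes Gaussian data, and most other smooth
densities. In other directions, Tian and Royset \cite{TR} prove uniform laws of
large numbers for subdifferentials of tame losses, Schechtman \cite{Sch}
stratifies limits of tame gradients, and Traor\'e \cite{Tra} treats piecewise
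smooth functions that need not be stratifiable. For which distributions does
(\ref{LT}) survive, and what remains of it for the others?

We keep the loss and its field semi-algebraic, assume no tameness of $P$, and
find three sharp limits. First, (\ref{LT}) extends to all integrable means over
$P$ if and only if, for each $d$, the probability $P(q=0)$ takes finitely many
values as $q$ ranges over polynomials of degree at most $d$. Data with a density
on a connected analytic manifold pass this test. Poisson data fail it, as can
uniform data on a $C^\infty$ curve. Second, for uniformly bounded fields and any
$P$, the inclusion holds up to an error $\epsilon$ on a partition into manifolds
of degree $O(\epsilon^{-p})$ in each codimension $p$, and copies of (\ref{atoms})
show that this order is necessary. The lower bound applies to all finite
semi-algebraic partitions. We match it by a {\em Whitney} stratification only
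when the kinks lie on hyperplanes. Third, for locally bounded families, averaging
against a rapidly decreasing density gains two derivatives on each stratum. The
Sard property thus holds for densities of class $C^{n-2}$, Gaussians included,
and for $n\ge3$ we construct a counterexample of class $C^{n-3}$.

\section{Averaging conservative fields}
A {\em manifold} is an embedded $C^1$ submanifold of constant dimension, possibly
disconnected. We write $T_\M(x)$ and $N_\M(x)$ for its tangent and normal spaces,
and $B$ for the closed unit ball. A partition $\W$ of $\R^n$ into manifolds,
called {\em strata}, has a {\em normal operator} $\Phi_\W$, equal to $N_\M$ on
each stratum $\M$. Refining $\W$ can only enlarge $\Phi_\W$. As in \cite{LT}, a
finite partition is a {\em Whitney stratification} if $\Phi_\W$ has closed graph
and the closure of each stratum is a union of strata. Given finitely many
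semi-algebraic sets, some semi-algebraic Whitney stratification with $C^\infty$
strata makes each of them a union of strata \cite[Chapter 9]{BCR}.

A {\em conservative field} for a locally Lipschitz function $f\colon\R^n\to\R$ is
a locally bounded map $G\colon\R^n\tto\R^n$, with closed graph and nonempty
values, such that along each absolutely continuous curve $x(\cdot)$, at almost
every time, $(f\circ x)'=\ip{g}{x'}$ for every $g\in G(x)$. We use two known
facts. The convex hull of $G(x)$ contains $\partial f(x)$
\cite[Corollary 1]{BP}. If $f$ and $G$ are semi-algebraic, then some
semi-algebraic Whitney stratification $\W$ satisfies
\begin{equation}\label{projection}
G(x)-G(x)~\subset~\Phi_\W(x)\qquad(x\in\R^n);
\end{equation}
see \cite[Theorem 4]{BP} and the proof in \cite{LT}.

\begin{defn}{\rm
A {\em family} on $\R^n$ consists of semi-algebraic maps
$f\colon\R^n\times\R^m\to\R$ and $G\colon\R^n\times\R^m\tto\R^n$ such that
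$G(\cdot,s)$ is a conservative field for $f(\cdot,s)$ for every $s$. It is
{\em integrable} for a Borel probability measure $P$ on $\R^m$ if $f(0,\cdot)$ is
$P$-integrable and so is
$s\mapsto\sup\{|g|:g\in G(x,s),\,|x|\le r\}$ for each $r$. In that case, put
\[
\sigma(x,s;v)=\max_{g\in G(x,s)}\ip{g}{v}.
\]
The {\em mean objective} is $F(x)=\int f(x,s)\,dP(s)$. The {\em mean field}
$\G(x)$ is the compact convex set with support function
$v\mapsto\int\sigma(x,s;v)\,dP(s)$.
}\end{defn}

Thus $\G(x)$ is the Aumann integral of the convex hull of $G(x,s)$, and it
contains the mean of every measurable selection. The function $F$ is locally
Lipschitz. Since $\partial F(x)\subset\int\partial_x f(x,s)\,dP(s)$ by
\cite[Theorem 2.7.2]{Cla}, we have
\begin{equation}\label{contains}
\emptyset~\ne~\partial F(x)~\subset~\G(x).
\end{equation}
Several of our examples are built from the following conservative field for the
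zero function on $\R$:
\[
\Gamma(0)=[0,1],\qquad \Gamma(t)=\{0\}\quad(t\ne0).
\]

We begin by making (\ref{projection}) uniform in the datum.

\begin{lem}[Switching polynomials]\label{switch}
For each family there are polynomials $q_1,\dots,q_J$ on $\R^n\times\R^m$ with
the following property. Suppose that $\M$ is a manifold, $x\in\M$, $s\in\R^m$,
and each $q_j(\cdot,s)$ that vanishes at $x$ vanishes throughout $\M$. Then
$G(x,s)-G(x,s)\subset N_\M(x)$.
\end{lem}

\pf
We claim that any semi-algebraic set $A\subset\R^n\times\R^m$ splits into
finitely many semi-algebraic sets $S$ whose nonempty fibers $S_s\subset\R^n$ are
manifolds with $G(x,s)-G(x,s)\subset N_{S_s}(x)$ for all $x\in S_s$. We argue by
induction on the largest dimension $k$ of a fiber $A_s$. Let $S$ consist of the
points $(x,s)\in A$ such that some neighborhood of $x$ in $A_s$ is a
$k$-dimensional manifold on which this inclusion holds. By the Tarski--Seidenberg
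theorem, $S$ is semi-algebraic. For fixed $s$, choose a semi-algebraic Whitney
stratification that satisfies (\ref{projection}) for $G(\cdot,s)$ and makes $A_s$
a union of strata. Its $k$-dimensional strata inside $A_s$ are open in $A_s$, so
they lie in $S_s$. Hence all fibers of $A\setminus S$ have dimension less than
$k$, and the claim follows.

Apply the claim to the whole space, and let $q_1,\dots,q_J$ be polynomials whose
signs determine membership in the pieces. Under the hypothesis of the lemma, the
sign of each $q_j(\cdot,s)$ is constant on a neighborhood of $x$ in $\M$. That
neighborhood therefore lies in a single fiber $S_s$, so
$N_{S_s}(x)\subset N_\M(x)$.
\finpf

Fix such polynomials. For a pair $\omega=(j,s)$, write $q_\omega=q_j(\cdot,s)$,
and let $\nu$ be the product of counting measure on $\{1,\dots,J\}$ with $P$. The
{\em weight} of a nonempty set $V\subset\C^n$ is
\[
w(V)~=~\nu\{\omega: q_\omega\mbox{ vanishes throughout }V\}.
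\]
The set being measured is closed, and $w$ is nonincreasing in $V$. We abbreviate
$w(\{x\})$ to $w(x)$.

\begin{lem}[Weights]\label{weight}
Consider an integrable family and a manifold $\M$.
\begin{enumerate}
\item[{\rm(i)}] If $w(x)=w(\M)$ for all $x\in\M$, then $F$ is $C^1$ on $\M$, and
its Riemannian gradient satisfies
\[
\G(x)~\subset~\nabla_\M F(x)+N_\M(x)~=~\partial F(x)+N_\M(x)\qquad(x\in\M).
\]
\item[{\rm(ii)}] If all values of $G$ lie in $B$, then
\[
\G(x)~\subset~\partial F(x)+N_\M(x)+2\big(w(x)-w(\M)\big)B\qquad(x\in\M).
\]
\end{enumerate}
\end{lem}

\pf
For $g,g'\in\G(x)$ and a unit vector $v\in T_\M(x)$, we have
\[
\ip{g-g'}{v}~\le~\int\big(\sigma(x,s;v)+\sigma(x,s;-v)\big)\,dP(s).
\]
By Lemma \ref{switch}, the integrand vanishes outside a set of probability at
most $w(x)-w(\M)$. In case (ii) it never exceeds $2$, so we finish by choosing
$g'\in\partial F(x)$, using (\ref{contains}).

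In case (i), the sets $\G(x)$ and $\partial F(x)$ project onto one and the same
point of $T_\M(x)$. If $\psi$ is a local parametrization of $\M$, the chain rule
$\partial(F\circ\psi)\subset D\psi^T\,\partial F(\psi)$ then shows that
$\partial(F\circ\psi)$ is single-valued. Hence $F\circ\psi$ is $C^1$
\cite[Sections 2.2--2.3]{Cla}, and that point is $\nabla_\M F(x)$.
\finpf

\section{Characterizing the distributions}
The test case is a linear model with polynomial features. Fix a degree $d$, and
identify each $x\in\R^n$, where $n=\binom{m+d}{d}$, with the polynomial $x(s)$ of
degree at most $d$ having those coefficients. Let $\alpha(s)$ be the vector of
monomials at $s$, scaled to unit length. We consider the family
\begin{equation}\label{test}
f=0,\qquad G(x,s)=\Gamma\big(\ip{\alpha(s)}{x}\big)\,\alpha(s),
\end{equation}
which is integrable for every distribution.

\begin{thm}[Exact stratification]\label{exact}
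For a Borel probability measure $P$ on $\R^m$, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] For every integrable family, in any dimension $n$, some
semi-algebraic Whitney stratification $\W$ satisfies
$\G\subset\partial F+\Phi_\W$.
\item[{\rm(b)}] For each $d$ and the family $(\ref{test})$, some finite partition
$\W$ into semi-algebraic manifolds satisfies $\G\subset\Phi_\W$.
\item[{\rm(c)}] For each $d$, the set $\{P(q=0):\deg q\le d\}$ is finite.
\end{enumerate}
In that case we can choose $\W$ in {\rm(a)} so that the conclusion of
Lemma~$\ref{weight}${\rm(i)} holds on every stratum, for $P$ and for every
distribution that is absolutely continuous with respect to $P$ and for which the
family is integrable.
\end{thm}

\pf
Clearly (a) implies (b). Assume (b), and for each polynomial $x$ define the
subspace
\[
L(x)~=~\{v\in\R^n: v(s)=0\mbox{ for $P$-almost all $s$ with }x(s)=0\}.
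\]
The support function of $\G(x)$ is
$v\mapsto\int_{\{x=0\}}\ip{\alpha(s)}{v}^+\,dP(s)$, so $L(x)$ is the orthogonal
complement of $\G(x)$. Thus $T_\M(x)\subset L(x)$ whenever $x\in\M\in\W$.

Fix $x$, put $L=L(x)$, and let $Z$ be the common zero set of the polynomials in
$L$. Since $x\in L$ and $L$ has a finite basis, $Z$ agrees with $\{x=0\}$ up to a
$P$-null set. For each $s\notin Z$, the polynomials in $L$ that vanish at $s$
form a proper subspace. By Fubini's theorem, Lebesgue-almost every $y\in L$
therefore has zero set $Z$ up to a $P$-null set, and so has $L(y)=L$. Some
stratum $\M$ contains a nonempty open subset of $L$, and we choose such a point
$y$ in that subset. Then
\[
L~\subset~T_\M(y)~\subset~L(y)~=~L.
\]
Hence $\dim L=\dim\M$, so $L$ is an irreducible component of the real Zariski
closure of $\M$. There are only finitely many such components, and $L$ determines
$P(x=0)=P(Z)$. This proves (c).

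Now assume (c). We first show that, up to null sets, polynomials of degree at
most $d$ have only finitely many zero sets. Otherwise, take a sequence of them,
$y_1,y_2,\dots$, whose zero sets are pairwise inequivalent. Pass to a subsequence
whose linear span $U$ has least dimension, so that every further subsequence also
spans $U$. Let $Z$ be the common zero set of $U$. Each point outside $Z$ is then a
zero of only finitely many $y_i$, so $P(y_i=0)\to P(Z)$. By (c), equality holds
for all large $i$. Since $Z\subset\{y_i=0\}$, those zero sets are all equivalent
to $Z$, a contradiction.

Consider an integrable family, and let $d$ bound the degrees of its switching
polynomials in $s$. Let $E_1,\dots,E_r$ represent the zero sets in degree at most
$d$. The polynomials of degree at most $d$ that vanish almost everywhere on $E_i$
form a linear space, so each set
\[
X_{ij}~=~\{x\in\R^n:q_j(x,\cdot)=0\mbox{ almost everywhere on }E_i\}
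\]
is algebraic. Choose a semi-algebraic Whitney stratification $\W$ that makes
every $X_{ij}$ a union of strata. Given $x\in\M\in\W$ and an index $j$, the zero
set of $q_j(x,\cdot)$ is equivalent to some $E_i$. Then $x\in X_{ij}$, so
$\M\subset X_{ij}$. Using a countable dense subset of $\M$, we deduce that for
almost every $s$ with $q_j(x,s)=0$, the polynomial $q_j(\cdot,s)$ vanishes
throughout $\M$. Thus $w(x)=w(\M)$, and this equality persists for every
distribution absolutely continuous with respect to $P$. Lemma \ref{weight}(i) now
gives (a) and the final assertion.
\finpf

\begin{rem}{\rm
Condition (c) holds if $P$ has a density on a connected real-analytic submanifold
of $\R^m$, or is an atomless measure on $\R$, because $P(q=0)$ is then $0$ or
$1$. It is preserved by finite mixtures. It fails if $P$ has infinitely many
atoms: take $q(s)=|s-s_0|^2$. It also fails, for linear $q$, when $P$ is
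normalized arc length on a closed convex $C^\infty$ curve with infinitely many
flat sides.

The criterion does not extend to tame families. Let $P$ be the law of
$(t,e^t+l)$, where $t$ is uniform on $[0,1]$ and, independently, $l=1,2,\dots$
has probability $2^{-l}$. Every nonzero polynomial vanishes with probability
zero, so (c) holds. However, the mean of the tame field
$\Gamma(x-s_2+e^{s_1})$ is nonzero at every positive integer $x$.
}\end{rem}

\section{Counting strata}
For the remaining distributions we allow an error $\epsilon>0$, and ask for a
finite partition $\W$ into semi-algebraic manifolds such that
\begin{equation}\label{approx}
\G(x)~\subset~\partial F(x)+\Phi_\W(x)+\epsilon B\qquad(x\in\R^n).
\end{equation}
Since strata may be disconnected, we measure size by degree. Let $\deg_p\W$ be
the degree of the Zariski closure in $\C^n$ of the union of the strata of
codimension $p$, meaning the sum of the degrees of its irreducible components. In
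particular, $\deg_n\W$ counts the points in zero-dimensional strata.

For the lower bound we use data $s=(i,b)\in\R^2$ and the family
\begin{equation}\label{grid}
f=0,\qquad G\big(x,(i,b)\big)=\Gamma(x_i-b)\,e_i\quad(i=1,\dots,n),
\end{equation}
with $G=\{0\}$ for other values of $i$.

\begin{thm}[Lower bound]\label{lower}
In the family $(\ref{grid})$, let $i$ be uniform on $\{1,\dots,n\}$, and let $b$
be independent of $i$, with law $\mu$. If $\mu$ has $K$ atoms of mass greater
than $2n\epsilon$, then every finite partition into semi-algebraic manifolds
satisfying $(\ref{approx})$ has
\[
\deg_p\W~\ge~\binom np K^p\qquad(p=1,\dots,n).
\]
If $\mu$ charges every rational, then no countable partition into manifolds,
semi-algebraic or not, satisfies $(\ref{approx})$ with $\epsilon=0$.
\end{thm}

\pf
Here $\partial F=\{0\}$, and $\G(x)$ is the box
$\prod_i\big[0,\mu(\{x_i\})/n\big]$. Let $A$ be an affine subspace obtained by
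fixing $p$ coordinates, each at one of the $K$ atoms. Suppose that a point
$x\in A$ lies in a stratum $\M$ of codimension less than $p$. Then $T_\M(x)$
contains a unit vector $v$ supported on those $p$ coordinates. The width of the
box in the direction $v$ exceeds $2\epsilon\sum_i|v_i|\ge2\epsilon$, whereas
$N_\M(x)+\epsilon B$ has width $2\epsilon$. This contradicts (\ref{approx}).
Hence $A$ is covered by strata of codimension at least $p$, and those of
codimension exactly $p$ cover a dense subset of $A$. Each of the $\binom npK^p$
choices of $A$ therefore gives a component of their Zariski closure.

In the last case, $\G(x)\ne\{0\}$ on a dense set, so no stratum is open.
Countably many manifolds of lower dimension cannot cover $\R^n$.
\finpf

For $\epsilon\le1/(3n)$, the uniform law on $\lfloor1/(3n\epsilon)\rfloor$ points
gives a lower bound of order $\epsilon^{-p}$. Even the single law with
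$\mu(\{l\})$ proportional to $1/(l\log^2l)$, for $l=2,3,\dots$, gives the order
$\epsilon^{-p}\log^{-2p}(1/\epsilon)$ as $\epsilon\to0$.

We next show that no bounded family does worse than $\epsilon^{-p}$. The estimate
is analogous to bounds for the singular sets of convex functions \cite{AAC} and
for the level sets of Lelong numbers \cite{Dem}. The device of balancing weight
against dimension is borrowed from Hrushovski's construction \cite{Hru}.

\begin{thm}[Matching upper bound]\label{upper}
For each family with all values of $G$ in $B$, there is a constant $C$ with the
following property. For every distribution making the family integrable and every
$\epsilon\in(0,1]$, some finite partition $\W$ into semi-algebraic manifolds
satisfies $(\ref{approx})$ and
\[
\deg_p\W~\le~C\epsilon^{-p}\qquad(p=1,\dots,n).
\]
If the switching polynomials can be chosen affine in $x$, as they can for
$(\ref{grid})$, then we can take $\W$ to be a Whitney stratification.
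\end{thm}

\pf
Let $D\ge1$ bound the degrees of the switching polynomials in $x$, and put
$\delta=\epsilon/(2n)$. For an irreducible variety $V\subset\C^n$, define
\[
\phi(V)~=~w(V)+\delta\dim V.
\]
Call $V$ {\em heavy} if $\phi(U)\le\phi(V)$ for every irreducible variety
$U\supset V$. Starting from any point $x$, we can keep enlarging the variety
while increasing $\phi$, until we reach a heavy one. This takes at most $n$
steps, because the dimension rises each time. Thus each point $x$ lies in a heavy
variety $V$ with $\phi(V)\ge w(x)$, and hence with
\begin{equation}\label{near}
w(x)-w(V)~\le~n\delta.
\end{equation}

We claim that for any irreducible $U$, the heavy varieties $V\subset U$ of
codimension $p$ in $U$ satisfy
\begin{equation}\label{count}
\sum_V\deg V~\le~(JD/\delta)^p\deg U.
\end{equation}
The case $p=0$ is trivial. For $p\ge1$, take any finite collection $\mathcal H$
of these varieties. If $q_\omega$ does not vanish throughout $U$, then the
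components of $U\cap\{q_\omega=0\}$ have codimension one in $U$, and total degree
at most $D\deg U$ by B\'ezout's inequality \cite{Hei}. Induction on $p$, applied
to those components, gives
\[
\sum\{\deg V:V\in\mathcal H,\ q_\omega\mbox{ vanishes throughout }V\}
~\le~(JD/\delta)^{p-1}D\deg U.
\]
Integrate over all such $\omega$ with respect to $\nu$, whose total mass is $J$.
Each $V\in\mathcal H$ is counted on a set of measure $w(V)-w(U)$, which is at
least $\delta$ because $V$ is heavy. This proves (\ref{count}). In particular,
there are at most $(JD/\delta)^p$ heavy varieties of codimension $p$ in $\C^n$.

We have just seen that whenever an irreducible variety $U$ properly contains a
heavy variety $V$, some $q_\omega$ vanishes throughout $V$ but not throughout
$U$. Starting from $\C^n$, we therefore reach $V$ by at most $n$ successive
operations of cutting with some $q_\omega$ and choosing a component. Hence
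$\deg V\le D^n$. It follows that $V$ is defined by polynomials of degree at most
$D^n$ \cite{Hei}, so $V\cap\R^n$ is the zero set of one real polynomial of degree
at most $2D^n$. Smooth cell decomposition, applied to the universal polynomial of
that degree, splits $V\cap\R^n$ into at most $C_1$ semi-algebraic manifolds whose
Zariski closures have degree at most $C_1$. The constant $C_1$ depends only on
$n$ and $D$.

List the heavy varieties as $V_1,V_2,\dots$ in order of nonincreasing weight.
From each manifold just obtained in $V_i$, delete the closed set
$V_1\cup\dots\cup V_{i-1}$. The nonempty results form a finite partition $\W$ of
$\R^n$ into semi-algebraic manifolds. Suppose that $x$ lies in a stratum $\M$
coming from $V_i$. Then $V_i$ has the greatest weight among the heavy varieties
containing $x$, so (\ref{near}) gives
\[
w(x)-w(\M)~\le~w(x)-w(V_i)~\le~n\delta.
\]
Lemma \ref{weight}(ii) now yields (\ref{approx}). Strata of codimension $p$ come
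only from heavy varieties of codimension at most $p$, so
\[
\deg_p\W~\le~C_1^2\sum_{l=0}^p(2nJD/\epsilon)^l,
\]
which is the required bound.

Finally, suppose that the switching polynomials are affine in $x$. By the cutting
procedure above, each heavy variety is an affine subspace defined by real
equations. Let $A$ and $A'$ be intersecting affine subspaces, and let $A\vee A'$
be the affine hull of their union. An affine function that vanishes on either
subspace vanishes on $A\cap A'$, and one that vanishes on both vanishes on
$A\vee A'$. Together with the dimension formula, this gives
\[
\phi(A\cap A')+\phi(A\vee A')~\ge~\phi(A)+\phi(A').
\]
When $A$ is heavy, we deduce $\phi(A\cap A')\ge\phi(A')$. Now let $A_1$ and $A_2$
be intersecting heavy subspaces, and let $U\supset A_1\cap A_2$ be irreducible,
with affine hull $A'$. Since $w(U)=w(A')$, we obtain
\[
\phi(U)~\le~\phi(A')~\le~\phi(A'\cap A_1)~\le~\phi(A'\cap A_1\cap A_2)
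~=~\phi(A_1\cap A_2).
\]
Thus $A_1\cap A_2$ is heavy. Every point of $\R^n$ therefore lies in a smallest
heavy subspace, which satisfies (\ref{near}). Partition $\R^n$ according to that
subspace. Each stratum is a real affine subspace with finitely many proper
subspaces removed, and its closure is a union of strata. So this is a Whitney
stratification. It satisfies (\ref{approx}) by Lemma \ref{weight}(ii), and the
degree bound by (\ref{count}).
\finpf

In general, the partition in Theorem \ref{upper} can be refined to a Whitney
stratification that still satisfies (\ref{approx}). We claim no degree bound for
that refinement.

\section{Measuring smoothness}
A semi-algebraic objective is $C^\infty$ on suitable strata, so Sard's theorem
applies to it. Theorem \ref{exact} provides only $C^1$ smoothness. We now find
how much more a density provides. For $k\in\{0,1,\dots,\infty\}$, let
$\mathcal S^k$ consist of the $C^k$ functions on $\R^m$ whose derivatives of order
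at most $k$, including order zero, decay faster than every power of $|s|$. It
contains all Gaussians and all compactly supported $C^k$ functions.

The next lemma follows the classical approach to semi-algebraic integrals through
resolution of singularities \cite{Ati}. What matters here is the exact number of
derivatives.

\begin{lem}[Gaining a derivative]\label{gain}
Let $u\colon\R^a\times\R^m\to\R$ be semi-algebraic and bounded on bounded sets.
There is a dense open semi-algebraic set $\Omega\subset\R^a$ such that, for every
$k$ and every $\rho\in\mathcal S^k$, the function
$t\mapsto\int u(t,s)\rho(s)\,ds$ is $C^{k+1}$ on $\Omega$.
\end{lem}

\pf
Being semi-algebraic and locally bounded, $u$ is bounded by a multiple of
$(1+|t|^2)^r(1+|s|^2)^r$ for some integer $r$. Move the factor $(1+|s|^2)^r$ from
$u$ to $\rho$, and substitute $s_i=\xi_i/(1-\xi_i^2)$. The integral becomes
$\int\tilde u(t,\xi)\tilde\rho(\xi)\,d\xi$ over the cube $(-1,1)^m$, where
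$\tilde u$ is semi-algebraic and bounded for bounded $t$. By rapid decay,
$\tilde\rho$ extends by zero to a $C^k$ function on $\R^m$.

By passing to the regions under the graphs of the positive and negative parts of
$\tilde u$, we reduce to the following statement. Let $A\subset\R^a\times\R^b$ be
semi-algebraic, with fibers $A_t$ that are uniformly bounded for bounded $t$.
Then there is a dense open semi-algebraic set $\Omega$ on which
\[
I(t)~=~\int_{A_t}h(y)\,dy
\]
is $C^{k+1}$, for every $k$ and every $C^k$ function $h$ on $\R^b$.

Let $Q$ be the product of the nonzero polynomials in a description of $A$. Each
connected component of $\{Q\ne0\}$ lies either in $A$ or in its complement.
Hironaka's theorem \cite{Hir} provides a nonsingular real algebraic variety $Y$
and a proper regular map $\pi=(\tau,y)\colon Y\to\R^a\times\R^b$ with two
properties. The set $E=\{Q\circ\pi=0\}$ is a finite union of nonsingular
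hypersurfaces with normal crossings, and $\pi$ maps $Y\setminus E$
diffeomorphically onto $\{Q\ne0\}$. Consider the critical values of $\tau$ on $Y$
and on each intersection of those hypersurfaces, together with the points $t$
where $Q(t,\cdot)$ vanishes identically. They form a semi-algebraic null set. Let
$\Omega$ be the complement of its closure.

Fix $t_0\in\Omega$, and a closed ball $H$ containing $A_t$ for all $t$ near
$t_0$. At each point of the compact set $\pi^{-1}(\{t_0\}\times H)$, the
components of $\tau$ and the local equations of the hypersurfaces through that
point have independent differentials. We can therefore cover this set by finitely
many box-shaped charts $(t,z)$ in which $\tau=t$ and $E$ is a union of
hyperplanes $\{z_i=0\}$. Choose $C^\infty$ functions $\chi$, compactly supported
in these charts, whose sum is one near the compact set. By properness, their sum
is one on $\pi^{-1}(\{t\}\times H)$ for all $t$ near $t_0$.

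The part of a chart where $z$ lies in a given open orthant $O$ is connected and
misses $E$. It therefore maps either into $A$ or into the complement of $A$, and
on it the Jacobian $\Delta=\det D_zy$ has constant sign. Changing variables, we
find that $I(t)$, for $t$ near $t_0$, is a finite signed sum of terms
\[
I_0(t)~=~\int_O\chi(t,z)\,h\big(y(t,z)\big)\,\Delta(t,z)\,dz.
\]
Define the $C^\infty$ vector field $\beta=\mathrm{adj}(D_zy)\,\partial y/\partial
t_i$, where $\mathrm{adj}$ denotes the adjugate matrix. If $h$ is $C^1$, then
Jacobi's formula and Piola's identity give
\[
\frac{\partial}{\partial t_i}\big(h(y)\Delta\big)
~=~\mathrm{div}_z\big(h(y)\beta\big).
\]
Integrating by parts, with $\mathbf n$ the outer normal to $O$, we obtain
\[
\frac{\partial I_0}{\partial t_i}
~=~\int_Oh(y)\Big(\Delta\frac{\partial\chi}{\partial t_i}
-\ip{\nabla_z\chi}{\beta}\Big)\,dz
+\int_{\partial O}h(y)\,\chi\,\ip{\beta}{\mathbf n}.
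\]
No derivative of $h$ appears on the right. By locally uniform approximation,
$I_0$ is therefore $C^1$ and satisfies this formula for every continuous $h$.
When $h$ is $C^k$, the right-hand side is $C^k$ in $t$, so $I_0$ is $C^{k+1}$.
\finpf

\begin{thm}[Smooth densities]\label{smooth}
Consider a family on $\R^n$ with $f$ and $G$ bounded on bounded subsets of
$\R^n\times\R^m$. There is a semi-algebraic Whitney stratification $\W$, with
$C^\infty$ strata, such that for every $k$ and every probability density
$\rho\in\mathcal S^k$, the mean objective is $C^{k+2}$ on each stratum $\M$, and
\[
\G(x)~\subset~\nabla_\M F(x)+N_\M(x)\qquad(x\in\M).
\]
If $k\ge n-2$, then the set of critical values $\{F(x):0\in\G(x)\}$ has Lebesgue
measure zero.
\end{thm}

\pf
The maps $f$ and $G$ grow at most polynomially, so the family is integrable for
all these densities. Theorem \ref{exact}, applied to a Gaussian, gives one
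stratification $\W_0$ on whose strata $F$ is $C^1$ and the displayed inclusion
holds, for every $\rho$. Both properties pass to any manifold contained in a
stratum.

We claim that any semi-algebraic subset $X$ of a stratum of $\W_0$ splits into
finitely many semi-algebraic $C^\infty$ manifolds, independent of $k$ and $\rho$,
on which $F$ is $C^{k+2}$. We use induction on $\dim X$, the case of a finite set
being trivial. By cell decomposition \cite[Section 2.9]{BCR}, we may assume that
$X$ is a manifold parametrized by a semi-algebraic $C^\infty$ diffeomorphism
$\psi\colon\R^a\to X$. Since $\G(x)$ projects onto the single tangent vector
$\nabla_XF(x)$, the definition of the mean field gives
\[
\frac{\partial(F\circ\psi)}{\partial t_i}(t)
~=~\int\sigma\Big(\psi(t),s;\frac{\partial\psi}{\partial t_i}(t)\Big)\rho(s)\,ds.
\]
The first factor in the integrand is semi-algebraic and bounded on bounded sets.
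By Lemma \ref{gain}, $F\circ\psi$ is $C^{k+2}$ on a dense open semi-algebraic set
that is independent of $k$ and $\rho$. The remainder of $X$ has lower dimension,
which proves the claim.

Apply the claim to every stratum of $\W_0$, and refine the result to a
semi-algebraic Whitney stratification with $C^\infty$ strata. If $x\in\M$ and
$0\in\G(x)$, then $\nabla_\M F(x)=0$. When $k+2\ge n\ge\dim\M$, Sard's theorem
shows that the corresponding values of $F$ form a null set.
\finpf

The threshold $n-2$ cannot be lowered, even for scalar data and the Clarke
subdifferential itself. To see this, we realize as a mean objective a classical
type of counterexample to Sard's theorem \cite{Whi35}, using the sums of Cantor
sets from \cite{Gri}.

\begin{thm}[Failure of the Sard property]
For each $n\ge3$ there are a family on $\R^n$, with $m=1$, $f$ continuous and
$G=\partial_xf$ bounded, and a compactly supported $C^{n-3}$ probability density,
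such that $F$ is $C^{n-1}$ and its values on $\{\nabla F=0\}\subset\{0\in\G\}$
include an interval of positive length.
\end{thm}

\pf
Choose $\lambda$ with $2^{-n/(n-1)}<\lambda<1/2$. On the Cantor set
$\mathcal C\subset[0,1]$ of points
\[
t=(1-\lambda)\sum_{j\ge1}c_j\lambda^{j-1}\quad(c_j\in\{0,1\}),
\qquad\mbox{define}\qquad
\varphi(t)=\sum_{j\ge1}c_j2^{-nj}.
\]
If $t$ and $t'$ first differ in digit $j$, then
$|t-t'|\ge(1-2\lambda)\lambda^{j-1}$ and
$|\varphi(t)-\varphi(t')|\le2\cdot2^{-nj}$. Since $2^{-n}<\lambda^{n-1}$, we have
$|\varphi(t)-\varphi(t')|=o(|t-t'|^{n-1})$ uniformly on $\mathcal C$. Whitney's
extension theorem \cite{Whi34}, followed by a cutoff, extends $\varphi$ to a
$C^{n-1}$ function supported in $[-1,2]$, with $\varphi'=0$ on $\mathcal C$.

Let $\rho_0$ be the probability density proportional to $((9-s^2)^+)^n$. The
function $\theta(t)=\int(t-s)^+\rho_0(s)\,ds$ is piecewise polynomial and $C^2$,
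with $0\le\theta'\le1$. Define the semi-algebraic loss
\[
f(x,s)~=~\sum_{i=1}^n2^{i-1}\big((x_i-s)^+-\theta(x_i)\big).
\]
Its Clarke subdifferential in $x$ is bounded, semi-algebraic and conservative
\cite{BP}. Since $\rho_0$ is positive on $[-1,2]$ and $\int\varphi''=0$, the
function $\rho=\rho_0+\eta\varphi''$ is a compactly supported $C^{n-3}$
probability density for small $\eta>0$. The identity
$\int(t-s)^+\varphi''(s)\,ds=\varphi(t)$ gives
\[
F(x)~=~\eta\sum_{i=1}^n2^{i-1}\varphi(x_i).
\]
The gradient vanishes on $\mathcal C^n$, and there $0\in\G(x)$ by
(\ref{contains}). If the coordinate $x_i\in\mathcal C$ has digits $c_{ij}$, then
\[
F(x)~=~\eta\sum_{j\ge1}\Big(\sum_{i=1}^n2^{i-1}c_{ij}\Big)2^{-nj}.
\]
The inner sums range independently over all digits in base $2^n$, so
$F(\mathcal C^n)=[0,\eta]$.
\finpf

\end{document}
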